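\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\mR}{\mathbb R}
\newcommand{\mZ}{\mathbb Z}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\ve}{\varepsilon}
\newcommand{\bA}{\underline{A}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}

\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Ex}{Example}

\begin{document}
\begin{frontmatter}

\title{Levels or Differences? Minimax Rates for Moment Based Estimation of Gaussian State Space Models near Over-Differenced Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

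\begin{abstract}
Subspace methods, vector autoregressions and error correction regressions use a sample of size $T$ only through its second moments up to some lag $m$, sums against deterministic terms, and the observations at both ends. We determine how accurately any such method can estimate the impulse responses of a stable multivariate state space system near a minimal system with spectral zeros, as produced by over-differencing.
\\
For Gaussian innovations, known order $n$ and $m\ge 2n$, the minimax rate in probability over a small fixed neighbourhood is
$T^{-1/2}+m^{-1}(m/T)^{1/(4\mu)}$. Here $\mu$ is the largest multiplicity of a unit circle zero of the determinant of the transfer function. The rate is the same for the differenced and for the undifferenced series, for every ordinary or seasonal differencing filter. For first differences of an I(1) process without other spectral zeros, $\mu$ is the cointegrating rank. Uniform $\sqrt T$-consistency thus needs of the order of $T^{(2\mu-1)/(4\mu-1)}$ lags, also in levels.
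\\
A covariance matching estimator attains the rate without knowledge of the zeros, for conditionally homoskedastic martingale difference innovations with finite fourth moments. If $m$ grows faster than the threshold and slower than $\sqrt T$, it is asymptotically normal at the over-differenced system. For Gaussian data it then reaches the Cram\'er--Rao bound of the model in which the unit circle zeros and their directions are known.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Canonical variate analysis (CVA) \citep{Larimore1983} and other subspace algorithms are computed from a limited number of sample second moments. So are vector autoregressions and error correction regressions \citep{Johansen1995}. All of them serve to estimate the impulse responses $K_j=CA^{j-1}B$ of a system
\begin{equation}\label{eq:ss}
y_t=Cx_t+\ve_t,\qquad x_{t+1}=Ax_t+B\ve_t,\qquad t\in\mZ,
\end{equation}
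with $y_t\in\mR^s$, $x_t\in\mR^n$, stable $A$ and innovation variance $\Omega$. The standard theory requires $\bA=A-BC$ to be stable as well, and then a lag length of order $\log T$ is enough \citep{Bauer2005}.

Over-differencing places eigenvalues of $\bA$ on the unit circle. For one-time ordinary or seasonal over-differencing, \citet{Bauer2025}, building on \citet{Poskitt2007}, proves that CVA remains consistent if its past horizon $p$ diverges more slowly than some power $T^{a}$, $a<1/5$. In an example he finds a bias of order $1/p$, which precludes $\sqrt T$-consistency for such horizons. He concludes that inference should be based on the undifferenced series. This raises three questions. Is the loss a feature of CVA, or of all methods with the same lag length? How many lags restore standard inference? And does the use of levels remove the problem?

The information in finitely many sample covariances has been studied for invertible scalar models by \citet{BruzzoneKaveh1984} and \citet{PoratFriedlander1986}. For scalar moving averages with a unit root, likelihood methods, which use all lags, locate the root at rate $T$ \citep{DavisDunsmuir1996,DavisSong2011}, and \citet{PhamDinh1978} obtains efficient estimators when the root is known. Closest to our rates is the work on volatility estimation under microstructure noise, where returns form a scalar MA(1) process with a root near one. The variances of the lag $m$ estimators of \citet{Zhang2006} and \citet{BHLS2008} contain a term of order $T/m^3$, which corresponds to the simplest case of our upper bound. These results do not bound all functions of a growing number of moments at a spectral zero, and they do not treat multivariate systems.

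This paper answers the three questions in terms of accuracy that is uniform over a neighbourhood of a minimal system with spectral zeros. Let $\mu$ be the largest algebraic multiplicity of a unit circle eigenvalue of $\bA$. For Gaussian data no function of the moments up to lag $m$ has a uniform error of smaller order than
\begin{equation}\label{eq:rate}
r_\mu(T,m)=\frac1{\sqrt T}+\frac1m\Big(\frac mT\Big)^{1/(4\mu)} ,
\end{equation}
even if it may use the moments of the undifferenced series (Theorem~\ref{thm:lower}). For $m\ge2n$ this rate is attained from the differenced series alone (Theorem~\ref{thm:upper}). Once the second term in \eqref{eq:rate} is negligible, and as long as $m=o(\sqrt T)$, the same estimator is asymptotically normal at the over-differenced system and efficient for Gaussian data (Theorem~\ref{thm:clt}).

The lower bound does not contradict the known pointwise $\sqrt T$-consistency of methods in levels, and it does not apply if the cointegrating rank is known. It shows that with short lags their accuracy cannot extend to the neighbouring systems, in which the cointegrating relations contain a small random walk.

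\section{Estimation from lagged moments}\label{sec:mom}

For a series $v_1,\dots,v_T$ and $1\le m<T$ let
$$
S_m(v)=\Big(\sum_{t=1}^{T-j}v_{t+j}v_t',\ 0\le j\le m;\quad v_1,\dots,v_m;\quad v_{T-m+1},\dots,v_T\Big).
$$
The end observations are included so that $S_m(v)$ determines the moment matrices of least squares regressions, whose summation ranges omit some terms at the ends.

Let $\delta(z)$ be a real polynomial with $\delta(0)=1$ and all roots on the unit circle, such as $1-z$, $(1-z)^2$ or $(1-z)(1-z^{12})$. With $L$ the lag operator, the undifferenced series is defined by $\delta(L)u_t=y_t$ for $t\ge1$ and $u_t=0$ for $t\le0$. We consider all estimators that are measurable functions of
$$
\cM_m=\Big(S_m(y);\quad S_m(u);\quad \sum_{t=1}^T d_tu_t\ \text{ for all real sequences $(d_t)$ with }\delta(L)d_t=0\Big).
$$
Since $\delta$ is arbitrary, this covers intercepts, polynomial trends and seasonal dummies. After adding a constant to $m$, it also covers every intermediate or componentwise choice of differencing. Examples, in levels or in differences, are CVA with horizons $f,p$ (where $m=f+p+O(1)$), autoregressions and error correction models with $p$ lags, and local projections. Data driven choices of lag length and rank are included if they are computed from $\cM_m$.

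Our upper bounds use one member of this class. Write $\theta=(A,B,C,\Omega)$, $k(z)=I_s+zC(I_n-zA)^{-1}B=\sum_jK_jz^j$ and $\|k\|_1=\sum_j\|K_j\|$. Here $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_\Fr$ will denote the Frobenius norm. Fix $\bar c>1$ and $0<\rho<1$. Let $\Theta$ be the compact set of all $\theta$ such that $\Omega>0$, the eigenvalues of $\bA$ lie in the closed unit disc, and
\begin{equation}\label{eq:bounds}
\|A\|,\|B\|,\|C\|,\|\Omega\|,\|\Omega^{-1}\|\le\bar c,\qquad \text{spectral radius of }A\le\rho .
\end{equation}
Put $Y_t=(y_t',\dots,y_{t+m}')'$, $\Gamma_m(\theta)=\mE_\theta Y_tY_t'$ and $\hat\Gamma=(T-m)^{-1}\sum_{t=1}^{T-m}Y_tY_t'$. This is the joint moment matrix of past and future from which CVA starts. Let $\hat\theta$ be a measurable global minimiser of
\begin{equation}\label{eq:crit}
\big\|\hat\Gamma^{-1/2}\big(\Gamma_m(\theta)-\hat\Gamma\big)\hat\Gamma^{-1/2}\big\|_\Fr^2,\qquad\theta\in\Theta,
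\end{equation}
defined arbitrarily if $\hat\Gamma$ is singular. The criterion is the generalised least squares fit of \citet{Browne1974}, known as covariance matching in signal processing \citep{OSR1998}. It uses no information on the number, position or multiplicity of the zeros.

\begin{Ex}\label{ex:one}
Let $s=1$ and $y_t=\ve_t-\ve_{t-1}+\sqrt\eta\,w_t$ with independent standard normal $\ve_t,w_t$. This is an MA(1) process whose coefficient $-\lambda$ solves $(1-\lambda)^2=\eta\lambda$. The noise changes a single autocovariance by $\eta$, but it changes $K_1$ by $1-\lambda\sim\sqrt\eta$. For $\delta(z)=1-z$ the series $u_t$ follows a local level model.
\end{Ex}

\section{Accuracy of the Estimates}\label{sec:res}

The conditions on the noise are those of \citet{Bauer2025}.

\begin{Assumption}\label{ass:dgp}
$y_t=k(L)\Omega^{1/2}e_t$ for some $\theta\in\Theta$. The process $(e_t)$ is a strictly stationary ergodic martingale difference sequence whose law does not depend on $\theta$, with $\mE(e_te_t'\mid e_{t-1},e_{t-2},\dots)=I_s$ and $\mE\|e_t\|^4<\infty$.
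\end{Assumption}

\begin{Assumption}\label{ass:zero}
The system $\theta_\circ\in\Theta$ is minimal and satisfies \eqref{eq:bounds} with strict inequalities. The matrix $\bA_\circ$ has at least one eigenvalue on the unit circle. Among these eigenvalues, $\mu$ is the largest algebraic multiplicity and $d_\circ\le\mu$ is the size of the largest Jordan block.
\end{Assumption}

Since $\det k(z)=\det(I-z\bA)/\det(I-zA)$, the integer $\mu$ is the largest order of a zero of $\det k_\circ$ on the unit circle. The zeros may lie at any frequencies. The theorems and Lemma~\ref{lem:mod} are proved in the Appendix.

\begin{thm}\label{thm:lower}
Let Assumptions~\ref{ass:dgp} and~\ref{ass:zero} hold with Gaussian $e_t$. Let $\delta$ be any differencing polynomial as in Section~\ref{sec:mom}, let $\cU$ be any neighbourhood of $\theta_\circ$ in $\Theta$, and let $1\le m=m(T)<T$. Then there is $c_1>0$ such that
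$$
\liminf_{T\to\infty}\ \inf_{\tilde K}\ \sup_{\theta\in\cU}\ \mP_\theta\Big(\max_{1\le j\le2n}\|\tilde K_j-K_j\|\ge c_1r_\mu(T,m)\Big)\ge\frac13 ,
$$
where the infimum runs over all estimators that are functions of $\cM_m$.
\end{thm}

The matching upper bound rests on a deterministic inequality. It translates the relative error of a finite covariance matrix into an error of the impulse responses, uniformly up to the boundary of the minimum-phase region.

\begin{Lemma}\label{lem:mod}
Let $\theta,\tilde\theta\in\Theta$, $m\ge2n$, $1\le d\le n$ and $r_0>0$. Suppose that no disc of radius $r_0$ centred on the unit circle contains more than $d$ roots of the minimal polynomial of $\bA$, counted with multiplicity. Put
$\epsilon=\|\Gamma_m(\theta)^{-1/2}(\Gamma_m(\tilde\theta)-\Gamma_m(\theta))\Gamma_m(\theta)^{-1/2}\|_\Fr$.
Then, with $c_2$ depending only on $\Theta$ and $r_0$,
$$
\|\tilde k-k\|_1+\|\tilde\Omega-\Omega\|\le c_2\Big(\frac{\epsilon}{\sqrt m}+\frac{\epsilon^{1/(2d)}}{m}\Big).
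$$
\end{Lemma}

For $\tilde\theta=\hat\theta$ we show that $\epsilon$ is of order $\sqrt{m/T}$, however ill conditioned $\Gamma_m(\theta)$ is. This gives the next result.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:dgp} and~\ref{ass:zero} hold. There are a neighbourhood $\cU$ of $\theta_\circ$ in $\Theta$ and a constant $c_3$ such that, for $2n\le m\le\sqrt T$ and $x\ge1$, the minimiser of \eqref{eq:crit} satisfies
$$
\sup_{\theta\in\cU}\mP_\theta\Big(\|\hat k-k\|_1+\|\hat\Omega-\Omega\|>x\,r_\mu(T,m)\Big)\le c_3\Big(\frac1x+\frac{m^2}T\Big).
$$
At the single point $\theta=\theta_\circ$ the bound holds with $d_\circ$ in place of $\mu$.
\end{thm}

If more than $\lceil T^{(2n-1)/(4n-1)}\rceil$ lags are available, one may use only that many. This number is $o(\sqrt T)$ and already gives $r_\mu\le2T^{-1/2}$. Hence, for Gaussian data and every sequence $2n\le m(T)<T$, \eqref{eq:rate} is the minimax rate in probability over all sufficiently small neighbourhoods, both for $S_m(y)$ and for $\cM_m$.

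\addtocounter{Ex}{-1}
\begin{Ex}[{\bf continuation}]
For $\eta=0$ the eigenvalues of $\Gamma_m$ are $4\sin^2(j\pi/(2m+4))$, $1\le j\le m+1$. The noise therefore produces $\epsilon^2\sim\eta^2m^4/90$ for large $m$, so the second term of Lemma~\ref{lem:mod} is attained up to a constant. The equation $\epsilon=\sqrt{m/T}$ gives $\sqrt\eta\asymp(Tm^3)^{-1/4}$, the second term of $r_1$.

The example also indicates why levels do not help. The sum $\sum u_t^2$ contains the term $\eta\sum_t(w_1+\dots+w_t)^2$, which can reveal that $\eta>0$. But the levels add only a fixed number of functionals of one random walk, and these determine $\eta$ only up to a random factor. The uncertainty about $\lambda$ stays of order $\sqrt\eta$.
\end{Ex}

We turn to the limit distribution. Every transfer function of order $n$ near $k_\circ$ can be written as
$$
k(z)^{-1}=I_s-zC_1(I-zA_1)^{-1}B_1-zC_2(I-zA_2)^{-1}B_2 ,
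$$
where $A_1$ carries the eigenvalues of $\bA$ that originate from the unit circle and $A_2$ is stable. Fix the two bases by putting $(A_1,B_1)$ and $(A_2,B_2)$ into overlapping echelon forms \citep[Section~2.6]{HanDei}. Let $\phi$ collect the free entries of $(A_1,B_1)$, and let $\tau$ collect all other free entries and $\operatorname{vech}\Omega$. Then $(\phi,\tau)$ is an analytic chart. The submodel $\phi=\phi_\circ$ is the one in which the unit circle zeros and their left null directions are known. For first differences of an I(1) process, $A_1=I$ and the rows of $B_1$ span the cointegrating space.

Let $\kappa=k\Omega^{1/2}$, and let $\Phi=\kappa\kappa^*$ on $|z|=1$. Evaluated at $\theta_\circ$, the functions $h_i=\kappa^{-1}(\partial\Phi/\partial\tau_i)\kappa^{-*}=\sum_jh_{i,j}z^j$ have no poles on the unit circle. Define
$$
\cI_{il}=\frac12\sum_{j\in\mZ}\tr(h_{i,j}h_{l,j}'),\qquad
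\ell_{t,i}=\frac12\big(e_t'h_{i,0}e_t-\tr h_{i,0}\big)+\sum_{j\ge1}e_t'h_{i,j}e_{t-j}.
$$
These are the limiting Gaussian Fisher information per observation and the Gaussian score of the submodel.

\begin{thm}\label{thm:clt}
Let Assumptions~\ref{ass:dgp} and~\ref{ass:zero} hold with $\theta=\theta_\circ$. Suppose that $m/T^{(2d_\circ-1)/(4d_\circ-1)}\to\infty$ and $m^2/T\to0$. Then $\cI>0$ and
$$
\sqrt T(\hat\phi-\phi_\circ)=o_P(1),\qquad
\sqrt T(\hat\tau-\tau_\circ)=\cI^{-1}\frac1{\sqrt T}\sum_{t=1}^T\ell_t+o_P(1).
$$
Hence $\sqrt T(\hat\tau-\tau_\circ)$ and any finite set of the $\sqrt T(\hat K_j-K_j)$ are asymptotically normal with mean zero. For Gaussian $e_t$ the limiting variance of $\sqrt T(\hat\tau-\tau_\circ)$ is $\cI^{-1}$.
\end{thm}

Finally we specialise to one-time over-differencing.

\begin{corollary}
Let Assumptions~\ref{ass:dgp} and~\ref{ass:zero} hold with Gaussian $e_t$ and $2n\le m<T$. Suppose that the poles of $k_\circ^{-1}$ on the unit circle are simple, and put $c=s-\min_{|z|=1}\operatorname{rank}k_\circ(z)$.
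\begin{enumerate}
\item[(i)] For every $\delta$, an estimator of $K_1,\dots,K_{2n}$ that is based on $\cM_m$ and is $\sqrt T$-consistent uniformly over some neighbourhood of $\theta_\circ$ exists if and only if $\liminf m/T^{(2c-1)/(4c-1)}>0$.
\item[(ii)] At $\theta_\circ$, the conclusions of Theorem~\ref{thm:clt} hold if $m^3/T\to\infty$ and $m^2/T\to0$.
\end{enumerate}
\end{corollary}

This follows from the three theorems, because simple poles give $d_\circ=1$ and $\mu=c$. Under Assumption~1 of \citet{Bauer2025}, $c$ is the number of over-differenced directions, that is, the cointegrating rank. With $m\asymp T^{1/4}$ the best uniform rate is $T^{-7/16}$ for $c=1$ and $T^{-11/32}$ for $c=2$. The rank enters because an arbitrarily small change of the system merges $c$ Jordan blocks of size one into one block of size $c$.

\section{Conclusions}

Near a system with spectral zeros, the uniform accuracy of moment based methods for Gaussian data is governed by the lag length and the multiplicity of the zeros. The choice between levels and differences does not affect the rate. Below the order $T^{(2\mu-1)/(4\mu-1)}$ no such method is uniformly $\sqrt T$-consistent. Between that order and $\sqrt T$, the moment matrix of the differenced data supports unbiased normal limits, with no efficiency loss relative to knowing the zeros.

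Some limitations remain. The limit distribution is pointwise, whereas the rates are uniform. The order $n$ is taken as given. The estimator is the global minimiser of a non-convex criterion, and we have not studied its computation or its behaviour in simulations.

\appendix

\section*{Notation and preliminary bounds}

We write $\lesssim$ for inequalities up to constants that do not depend on $T$ or $m$. In the proofs of Lemma~\ref{lem:mod} and Theorem~\ref{thm:upper} the constants are also uniform in the systems considered. The symbol $\int$ without limits denotes the normalised integral over $z=e^{i\omega}$. Subscripts on functions of $z$ denote Fourier or Laurent coefficients. For $g$ with real coefficients, $g^*(z)=g(1/z)'$; on the circle, $^*$ is the conjugate transpose. Put $a(z)=\det(I-zA)$ and fix $\rho<\rho_1<\rho_2<1$. For $g=g^*$ let
$$
\Gamma_m[g]=(g_{i-j})_{0\le i,j\le m},\qquad \Gamma=\Gamma_m(\theta)=\Gamma_m[\Phi],\qquad Q(g)=\Gamma^{-1/2}\Gamma_m[g]\Gamma^{-1/2}.
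$$

Suppose a power series $h$ becomes a polynomial of degree at most $N$ after multiplication by $\prod_{i\le N}(1-\alpha_iz)$, where $|\alpha_i|\le\rho$. Its coefficients $h_0,\dots,h_N$ determine this polynomial linearly, so $\|h_j\|\lesssim\rho_1^j\max_{i\le N}\|h_i\|$. With $N=2n$ this gives, for $\theta,\tilde\theta\in\Theta$,
\begin{equation}\label{eq:first}
\|\tilde k-k\|_1\lesssim\max_{j\le2n}\|\tilde K_j-K_j\|.
\end{equation}
It also applies to $\sum_{j\ge0}g_jz^j$ for $g=\tilde\Phi-\Phi$. Each of $g_0,\dots,g_{2n}$ occurs at least $m+1-2n$ times in $\Gamma_m[g]$, and $\|\Gamma\|\lesssim1$. Thus, for $m\ge2n$ and a constant $c_0$,
\begin{equation}\label{eq:tame}
\|g_j\|\le c_0\,\rho_1^{|j|}\,m^{-1/2}\|Q(g)\|_\Fr\qquad(j\in\mZ).
\end{equation}

Let $\lambda_i$ be the roots of the minimal polynomial of $\bA$ and $q(z)=\prod_i(1-\lambda_iz)$. Since $k^{-1}=I-zC(I-z\bA)^{-1}B$, the function $q\kappa^{-1}$ is a polynomial of degree at most $n$ with bounded coefficients. In particular
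\begin{equation}\label{eq:q}
|q|^2I_s\lesssim\Phi .
\end{equation}

Finally, under Assumption~\ref{ass:dgp},
\begin{equation}\label{eq:quad}
\operatorname{Var}\Big(\sum_{t,r}e_t'M_{tr}e_r\Big)\lesssim\sum_{t,r}\|M_{tr}\|_\Fr^2 .
\end{equation}
Indeed, the centred diagonal part and $\sum_te_t'\sum_{r<t}(M_{tr}+M_{rt}')e_r$ are both martingale sums, and the conditional variance of $e_t$ is constant. The same bound holds for quadratic forms in a centred Gaussian vector whose covariance matrix has bounded norm.

\section*{Proof of Theorem~\ref{thm:lower}}

The full samples from the two systems constructed below are easy to tell apart, so the laws of the statistics must be compared directly. We use Gaussian integration by parts, a standard route to total variation bounds \citep[see, for example,][]{NourdinPoly2013}. The version we need has constants that are free of the dimensions.

\begin{Lemma}\label{lem:shift}
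Let $\zeta=(\zeta^0,\zeta^1)$ be a centred Gaussian vector whose covariance matrix has its eigenvalues in $[1/K,K]$. Let $F$ and $V$ be polynomial maps of degree at most two from the range of $\zeta$ into a Euclidean space. Take all derivatives with respect to $\zeta^1$, and assume that for all $h$ and $v$
\begin{equation}\label{eq:flat}
\|D^2\la F,h\ra\|_\Fr\le K\|h\|,\qquad\|D^2F[v,\cdot]\|_\Fr\le K\|v\|.
\end{equation}
Put $\sigma=\min_{\|h\|=1}\|\nabla\la F,h\ra\|$. Then for every $\gamma>0$
$$
d_{TV}\big((\zeta^0,F),(\zeta^0,F+V)\big)\le\mP(\sigma<\gamma)+c(K,\gamma)\,(\mE\|V\|^2)^{1/2}.
$$
\end{Lemma}

\begin{proof}
Conditioning on $\zeta^0$ and standardising $\zeta^1$ changes $K$ and $\gamma$ by factors depending only on $K$. The conditional bounds can be averaged by Jensen's inequality. So let $\zeta=\zeta^1$ be standard normal, and assume $\epsilon^2:=\mE\|V\|^2\le1$, since otherwise the bound is trivial. We prove the claim with $3\gamma$ in place of $\gamma$.

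The Hermite expansion of $V$ gives $\mE\|DV\|_\Fr^2\le2\epsilon^2$ and $\|D^2V\|_\Fr^2\le2\epsilon^2$. The cut-off $\psi=\min\{1,(\sigma-\|DV\|_\Fr-\gamma)_+/\gamma\}$ has Lipschitz constant at most $(K+2)/\gamma$, and $\mP(\psi<1)\le\mP(\sigma<3\gamma)+2\epsilon^2/\gamma^2$.

Fix $t\in[0,1]$, and let $F_t=F+tV$ and $J=DF_t$. On $\{\psi>0\}$ we have $JJ'\ge\gamma^2I$. There put $J^+=J'(JJ')^{-1}$, $h=(JJ')^{-1}V$ and $v=J'h$. Differentiating $Jv=V$ and $v=J'h$ in a direction $x$ gives
$$
Dv\,x=J^+DV\,x-J^+D^2F_t[v,x]+(I-J^+J)\,D^2\la F_t,h\ra\,x ,
$$
where $h$ is held fixed in the last term. By \eqref{eq:flat}, the locally Lipschitz field $\bar v=\psi v$ satisfies $\|\bar v\|+\|D\bar v\|_\Fr\le c(K,\gamma)(\|V\|+\|DV\|_\Fr)$.

Let $0\le\varphi\le1$ be smooth with compact support. Then
$$
\frac{d}{dt}\mE[\psi\,\varphi(F_t)]=\mE\la\nabla(\varphi\circ F_t),\bar v\ra=\mE\big[\varphi(F_t)(\zeta'\bar v-\operatorname{div}\bar v)\big].
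$$
Moreover $\mE(\zeta'\bar v-\operatorname{div}\bar v)^2\le\mE\|\bar v\|^2+\mE\|D\bar v\|_\Fr^2$ \citep[Section~1.3]{Nualart2006}. Integrating over $t$ yields $|\mE\varphi(F+V)-\mE\varphi(F)|\le\mP(\psi<1)+c(K,\gamma)\epsilon$.
\end{proof}

By \eqref{eq:first} and Le Cam's two point argument, it suffices to find, for large $T$, two systems in $\cU$ with the following properties. Their transfer functions are at distance $\gtrsim r_\mu$, and the laws of $\cM_m$ under them are at total variation distance at most $1/3$.

\medskip\noindent{\bf Step 1: the term $T^{-1/2}$.}
Keep $\bA_\circ$, $B_\circ$ and $\Omega_\circ$, and replace $C_\circ$ by $(1+t)C_\circ$. The new transfer function is $\tilde k=k_\circ(I+t(I-k_\circ))^{-1}$. For small $t$ we have $\|\tilde k-k_\circ\|_1\gtrsim|t|$ and $\pm(\tilde\Phi-\Phi_\circ)\lesssim|t|\Phi_\circ$. The covariance matrices of the full sample inherit the last inequality, so the Kullback--Leibler divergence is $O(Tt^2)$. Take $t$ to be a small multiple of $T^{-1/2}$ and apply Pinsker's inequality.

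This settles all $T$ with $m\ge T^{(2\mu-1)/(4\mu-1)}$. Along the remaining $T$ we have $m^2/T\to0$, which is assumed from now on.

\medskip\noindent{\bf Step 2: the two systems.}
In the real Jordan form of $\bA_\circ$, join the blocks of a unit circle eigenvalue of multiplicity $\mu$ by small entries on the block superdiagonal. If this eigenvalue is not real, rotate it slightly so that it is not a root of $\delta$. Multiply the other unit circle blocks by a factor slightly below one, and keep $B,C,\Omega$.

This gives a fixed system $\theta$ in the interior of $\cU$ that satisfies Assumption~\ref{ass:zero}. Its only unit circle zeros are $z_0$ and $\bar z_0$, and either $z_0=\pm1$ or $\delta(z_0)\ne0$. At $z_0$, $\det k$ has a zero of order $\mu$, and by minimality $k^{-1}$ has a pole of order $\mu$.

Let $\theta_\eta$ be the innovation form of $y_t+\sqrt\eta\,w_t$, where $(w_t)$ is independent standard Gaussian white noise. Its spectrum is $\Phi+\eta I$, and by Kalman filtering it has the same $(A,C)$ as $\theta$. Observability keeps $B_\eta$ bounded, so uniqueness of the minimum-phase factor gives $\theta_\eta\to\theta$ as $\eta\to0$. We compare $\theta_{\lambda^2\eta}$ for $\lambda\in\{1,\beta\}$, where
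$$
\eta=\alpha\,m^{-2\mu}\sqrt{m/T},
$$
and the constants $\alpha\in(0,1)$ and $\beta\in(1,2)$ are chosen in Step~7.

The smallest eigenvalue of $\Phi$ is at most $\eta$ on an arc of length $\gtrsim\eta^{1/(2\mu)}$. Kolmogorov's formula therefore gives
$$
\log\frac{\det\Omega_{\beta^2\eta}}{\det\Omega_\eta}=\int\log\frac{\det(\Phi+\beta^2\eta I)}{\det(\Phi+\eta I)}\gtrsim\eta^{1/(2\mu)}\log\frac{1+\beta^2}2 .
$$
Comparing the two spectra at a point where $k$ is invertible shows that $\|\Omega_{\beta^2\eta}-\Omega_\eta\|\lesssim\|k_{\beta^2\eta}-k_\eta\|_1+\eta$. Hence, for fixed $\alpha$ and $\beta$,
$\|k_{\beta^2\eta}-k_\eta\|_1\gtrsim m^{-1}(m/T)^{1/(4\mu)}$. It remains to bound the total variation distance.

\medskip\noindent{\bf Step 3: a larger statistic.}
Identify a finitely supported sequence with $v(z)=\sum v_tz^t$, and let $[\,\cdot\,]_m$ retain the powers $z^j$ with $|j|\le m$. Let $\cN\subset[0,\pi]$ consist of $0$, $\pi$ and the frequencies of the roots of $\delta$. Let $\cE$ be the real span of the sequences $t^j\cos\nu t$ and $t^j\sin\nu t$ with $\nu\in\cN$ and $0\le j\le2\deg\delta$. Define $S^+_m(v)$ as the collection of
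\begin{itemize}
\item all sums $\sum_td_tv_t$ in which $(d_t)$ agrees with an element of $\cE$ on $m<t\le T-m$;
\item all sums $\sum_{t,r}d_{t-r}v_tv_r'$ in which $(d_l)$ agrees with an element of $\cE$ on $l>m$ and with a possibly different one on $l<-m$.
\end{itemize}
The space $\cE$ is invariant under shifts and reflection. This gives two rules.
\begin{enumerate}
\item[(a)] For a fixed polynomial matrix $P$, $S^+_m(Pv)$ is a function of $S^+_{m+O(1)}(v)$.
\item[(b)] If $v^e$ is supported within a bounded distance of $0$ and $T$, then $S^+_m(v+v^e)$ is a function of $v^e$ and $S^+_{m+O(1)}(v)$.
\end{enumerate}

We claim that $\cM_m$ is a function of $S^+_{m+O(1)}(y)$, where $y$ and $u$ are set to zero outside $1,\dots,T$. This is clear for $S_m(y)$. The Taylor coefficients of $1/\delta$ agree with an element of $\cE$. So the end values of $u$ and the sums $\sum d_tu_t$ in $\cM_m$ are sums of the first kind in $y$. Next, $\delta u-y$ is supported just after $T$ and is determined by the last values of $u$. By (b), $S^+_{m+O(1)}(\delta u)$ is therefore available. Finally $uu^*=(\delta\delta^*)^{-1}(\delta u)(\delta u)^*$, and the coefficients of the power series of $(\delta\delta^*)^{-1}$ agree with an element of $\cE$ from a fixed index on. Hence $[uu^*]_m$ consists of sums of the second kind in $\delta u$, and the claim follows.

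\medskip
Let $\xi_t=a(L)^{-1}e_t$, $\xi(z)=\sum_{t=1-n}^T\xi_tz^t$ and $b_0=a\kappa$. The spectrum of $(\xi_t)$ is bounded and bounded away from zero. The function $b_0$ is a polynomial of degree at most $n$. The difference $y-b_0\xi$ is supported within distance $n$ of $0$ and $T$, and it depends only on the $\xi_t$ with $t\le0$ or $t>T-n$.

If $z_0$ is not real, put $\Pi=I$. If $z_0=\pm1$, the Smith form of $b_0$ provides a real unimodular polynomial matrix $\Pi$ with two properties: the first row of $\Pi b_0$ is divisible by $(1-z_0z)^\mu$, and its other rows are linearly independent at $z_0$. In both cases put $b=\Pi b_0$.

For integers $M>m_1\ge m$ let
$$
\cJ=\{M+1,\dots,T-M\},\qquad w(z)=\sum_{t\in\cJ}w_tz^t,\qquad \zeta^0=(\xi_t)_{t\notin\cJ},\qquad\zeta^1=(\xi_t,w_t)_{t\in\cJ},
$$
$$
y^\lambda=y+\lambda\sqrt\eta\,w,\qquad v^\lambda=b\,\xi+\lambda\sqrt\eta\,\Pi w .
$$
Apply (a) with $P=\Pi^{-1}$, and then (b). For a suitable $m_1=m+O(1)$, the statistic $\cM_m$ computed from $y^\lambda$ is a function of $\zeta^0$ and $S^+_{m_1}(v^\lambda)$, and this function does not depend on $\lambda$. Take $M=m_1+n+\deg b+\deg\Pi$. Then the $v^\lambda_t$ with $t\le m_1$ or $t>T-m_1$ are functions of $\zeta^0$ alone.

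The series $y^\lambda$ lacks the noise at the times outside $\cJ$. This changes its law only slightly. By \eqref{eq:q}, $\Gamma_{T-1}[\Phi]\gtrsim\Gamma_{T-1}[|q|^2]\otimes I_s$. Also $\Gamma_{T-1}[|q|^2]\ge L_qL_q'$, where $L_q$ is the lower triangular Toeplitz matrix of $q$. The coefficients of $1/q$ are $O((1+j)^{\mu-1})$, so the last $M$ diagonal entries of $\Gamma_{T-1}[|q|^2]^{-1}$ are $O(m^{2\mu-1})$. By symmetry the same holds for the first $M$. A shift $x$ of a Gaussian law with covariance $\Sigma$ costs at most $(x'\Sigma^{-1}x)^{1/2}$ in total variation. Conditioning on the noise, the law of $y^\lambda$ is therefore within $O((\eta m^{2\mu})^{1/2})=o(1)$ of the law of a sample from $\theta_{\lambda^2\eta}$.

\medskip
Fix a smooth odd function $\chi$ with $\chi=1$ on $[1,\infty)$, and put $\chi_j(l)=(l/T)^j\chi(l/m)$. For $\nu\in\cN$ let $Z_\nu(v)$ collect, for $0\le j\le2\deg\delta$,
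\begin{equation}\label{eq:Z}
\frac1{\sqrt T}\sum_t\Big(\frac tT\Big)^je^{-i\nu t}v_t
\qquad\text{and}\qquad
\frac1T\sum_{t,r}\chi_j(t-r)e^{-i\nu(t-r)}v_tv_r' .
\end{equation}
The matrices are Hermitian for odd $j$ and skew-Hermitian for even $j$. All entries are real if $\nu\in\{0,\pi\}$. We regard $Z_\nu$ as an element of the real vector space defined by these constraints.

A kernel with tails $d^+,d^-\in\cE$ equals $\frac12(d^+_l+d^-_l)+\frac12(d^+_l-d^-_l)\chi(l/m)$ for $|l|>m_1$. The first summand produces a quadratic function of the vectors in \eqref{eq:Z}, and the second a linear function of the matrices. Consequently $S^+_{m_1}(v^\lambda)$ is a function of $\zeta^0$, $[v^\lambda v^{\lambda*}]_{m_1}$ and the $Z_\nu(v^\lambda)$.

\medskip\noindent{\bf Step 4: the lagged moments.}
Let $F=T^{-1/2}[\xi\xi^*]_M$. It takes values in the space of real Laurent polynomials $h=h^*$ of degree at most $M$, with $\|h\|^2=\sum\|h_j\|_\Fr^2$. We express the effect of the noise as a small shift of $F$. With $\tilde w=\Pi w$ put
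$$
G=2\lambda\sqrt\eta\;b\,[\xi\tilde w^*]_M+\lambda^2\eta\,[\tilde w\tilde w^*]_M,\qquad
V_0=[\,b^{-1}G\,(b^*)^{-1}]_M,\qquad V^\lambda=\frac{V_0+V_0^*}{2\sqrt T}.
$$
Here rational functions are expanded in a thin annulus just inside the unit circle. Since $M\ge m_1+\deg b$, we have $[bV_0b^*]_{m_1}=[G]_{m_1}$, and hence
\begin{equation}\label{eq:rep}
[v^\lambda v^{\lambda*}]_{m_1}=\sqrt T\,[\,b\,(F+V^\lambda)\,b^*]_{m_1}.
\end{equation}

The poles of $b^{-1}$ and $(b^*)^{-1}$ on the circle have order at most $\mu$. So the coefficients of $(b^*)^{-1}$ are $O((1+|j|)^{\mu-1})$. Those of a product of an entry of $b^{-1}$ and an entry of $(b^*)^{-1}$ are $O((1+|j|)^{2\mu-1})$.

The first term of $G$ contributes to each coefficient of $V_0$ a centred bilinear form in $\xi$ and $\tilde w$. By \eqref{eq:quad} its second moment is $O(\eta Tm^{2\mu-1})$. The $L^2$ norms of the coefficients of $[\tilde w\tilde w^*]_M$ sum to $O(T+m\sqrt T)=O(T)$, so the second term contributes a second moment $O(\eta^2T^2m^{4\mu-2})$. Summing over the $2M+1$ coefficients gives
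\begin{equation}\label{eq:V}
\mE\|V^\lambda\|^2\lesssim\eta m^{2\mu}+\eta^2Tm^{4\mu-1}=\alpha^2+o(1).
\end{equation}

\medskip\noindent{\bf Step 5: the statistics added by the levels.}
If $e^{i\nu}\ne z_0$, put $N_\nu=I$ and $v_\nu=b\xi$. If $e^{i\nu}=z_0$, which happens only for $z_0=\pm1$, put $N_\nu=\operatorname{diag}(\eta^{-1/2},I_{s-1})$. In that case let $v_\nu$ be $b\xi$ with its first component replaced by that of $\Pi w$. In both cases $v_\nu=G_\nu\,(\xi',w')'$ for a fixed polynomial matrix $G_\nu$ that has rank $s$ at $e^{\pm i\nu}$. Set
$$
Z=(Z_\nu(v_\nu))_{\nu\in\cN},\qquad Z^\lambda=(Z_\nu(N_\nu v^\lambda))_{\nu\in\cN}.
$$
The pair $(F,Z)$ does not depend on $\alpha$, $\beta$ or $\lambda$. We claim that there is a non-random $c_T$, independent of $\lambda$, with
\begin{equation}\label{eq:ZZ}
(\mE\|Z^\lambda-c_T-Z\|^2)^{1/2}\lesssim\beta-1+o(1).
\end{equation}

The difference $N_\nu v^\lambda-v_\nu$ is a finite filter of $w$ with coefficients $O(\beta-1+\sqrt\eta)$. If $e^{i\nu}=z_0$, its first component contains in addition $\varrho=\eta^{-1/2}(1-z_0z)^\mu\tilde b\,\xi$, where $\tilde b$ is a fixed polynomial row. The kernels in \eqref{eq:Z} are bounded and all covariances are summable. So the terms of $Z^\lambda-Z$ that do not involve $\varrho$ have $L^2$ norm $O(\beta-1+\sqrt\eta)$.

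The means of the terms involving $\varrho$ do not depend on $\lambda$, because $\xi$ and $w$ are independent. They define $c_T$. To bound the variances, sum by parts, which moves $(1-z_0z)^\mu$ onto the kernels. For $i\ge1$ the $i$-th differences of $\chi_j$ satisfy
$$
\sum_{|l|\le2T}|\Delta^i\chi_j(l)|^2\lesssim T^{1-2i}+(m/T)^{2j}m^{1-2i}.
$$
By \eqref{eq:quad}, the three types of terms then behave as follows.
\begin{itemize}
\item The vectors in \eqref{eq:Z}, evaluated at $\varrho$, have variance $O(\eta^{-1}T^{-2\mu})$, which tends to zero.
\item The matrix terms with one factor $\varrho$ have variance $O(\eta^{-1}m^{1-2\mu}/T)=O(\alpha^{-1}\sqrt{m/T})$.
\item The terms with two factors $\varrho$ have variance $O(\alpha^{-2}(m/T)^2)$ for $j\ge1$. For $j=0$ they vanish, because $\chi$ is odd and $\varrho$ is real and scalar.
\end{itemize}
This proves \eqref{eq:ZZ}.

\medskip\noindent{\bf Step 6: the hypotheses of Lemma~\ref{lem:shift} for $(F,Z)$.}
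The Hessian of $\la F,h\ra$ is $2T^{-1/2}(h_{t-r})_{t,r\in\cJ}$, whose Frobenius norm is at most $2\|h\|$. Also $D^2F[v,x]=T^{-1/2}[vx^*+xv^*]_M$, so $\|D^2F[v,\cdot]\|_\Fr^2\lesssim(M/T)\|v\|^2$. The map $Z$ has fixed dimension and its second derivatives are $O(1/T)$ entrywise. Thus \eqref{eq:flat} holds with a fixed $K$. We now show that
\begin{equation}\label{eq:nondeg}
\lim_{\gamma\to0}\limsup_{T\to\infty}\mP(\sigma<\gamma)=0 .
\end{equation}

First, $\|\nabla\la F,h\ra\|^2=4T^{-1}\sum_{t\in\cJ}\|\sum_jh_j\xi_{t-j}\|^2$. By \eqref{eq:quad}, the sample covariance matrix of $(\xi_{t-j})_{|j|\le M}$ differs from its mean by $O_P(m/\sqrt T)$ in Frobenius norm. With probability tending to one, therefore, $\|\nabla\la F,h\ra\|\gtrsim\|h\|$ for all $h$.

Second, a linear functional of $Z$ is given by vectors $l_{\nu j}$ and matrices $H_{\nu j}$ that obey the same constraints as \eqref{eq:Z}. The derivative of its $\nu$-th part with respect to $v_{\nu,t}$ is $T^{-1/2}\operatorname{Re}(e^{i\nu t}g_{\nu,t})$, where
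$$
g_{\nu,t}=\sum_j\Big(\frac tT\Big)^jl_{\nu j}+\frac2{\sqrt T}\sum_{j,r}\chi_j(t-r)H_{\nu j}e^{-i\nu r}v_{\nu,r}.
$$
Replacing $\chi(l/m)$ by $\operatorname{sgn}l$, or shifting $t$ by a bounded amount, changes $g_{\nu,t}$ by $O(\sqrt{m/T})$ in $L^2$. The Gaussian processes $T^{-1/2}\sum_{r\le xT}e^{-i\nu r}v_{\nu,r}$ converge jointly in law to Brownian motions $W_\nu(x)$, which are complex for $\nu\ne0,\pi$. Their covariance matrices are non-singular by the rank property of $G_\nu$. Hence $g_{\nu,\lfloor xT\rfloor}$ converges in law in $L^2[0,1]$ to
$$
g_\nu(x)=\sum_jx^jl_{\nu j}+2\sum_jH_{\nu j}\int_0^1\operatorname{sgn}(x-x')(x-x')^j\,dW_\nu(x').
$$
Oscillating products vanish in the limit by the Riemann--Lebesgue lemma. So the squared norm of the gradient with respect to $\zeta^1$, viewed as a quadratic form in $(l,H)$, converges in law to
$$
\sum_{\nu\in\cN}c_\nu\int_0^1\|G_\nu(e^{i\nu})'g_\nu(x)\|^2dx,\qquad c_\nu\in\{\tfrac12,1\}.
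$$
This form is almost surely positive definite. If it vanishes, then every $g_\nu$ vanishes. Suppose $H_{\nu j}$ were the first non-zero matrix at frequency $\nu$. The $j$-th derivative of $g_\nu$ would then be $4\,j!\,H_{\nu j}W_\nu$ plus a $C^1$ function. This cannot be zero on the event that $W_\nu$ has non-singular quadratic variation, which has probability one and does not depend on $(l,H)$. So all $H_{\nu j}$ vanish, and then so do all $l_{\nu j}$.

Third, the two groups of gradients are asymptotically orthogonal. For a coordinate of $Z$, $\sqrt T$ times its gradient with respect to $\xi_t$ is a vector $\bar g_t$. It is the sum of a bounded constant and a linear form in $\zeta$ with coefficients $O(T^{-1/2})$. By \eqref{eq:quad} and summability of the covariances, $\mE\|T^{-1}\sum_{t\in\cJ}\xi_{t-j}\bar g_t'\|^2\lesssim1/T$ uniformly in $|j|\le M$. The off-diagonal block of the joint Gram matrix is thus $O_P(\sqrt{m/T})$. This proves \eqref{eq:nondeg}.

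\medskip\noindent{\bf Step 7: conclusion.}
By Step~3 and \eqref{eq:rep}, the statistic $\cM_m$ computed from $y^\lambda$ is a function of $(\zeta^0,F+V^\lambda,Z^\lambda-c_T)$, and the function is the same for both values of $\lambda$. Compare each of the two laws with that of $(\zeta^0,F,Z)$. Lemma~\ref{lem:shift}, \eqref{eq:V} and \eqref{eq:ZZ} bound the total variation distance between the laws of $\cM_m$ under $\theta_\eta$ and $\theta_{\beta^2\eta}$ by
$$
2\,\mP(\sigma<\gamma)+c(\gamma)(\alpha+\beta-1)+o(1).
$$
Choose $\gamma$ by \eqref{eq:nondeg}, and then $\alpha$ and $\beta-1$ small, so that this is eventually below $1/3$. \qed

\section*{Proof of Lemma~\ref{lem:mod}}

Put $g=\tilde\Phi-\Phi$, $X=\|\kappa^{-1}g\kappa^{-*}\|$ and $D=\int\log(1+X)$.

\medskip\noindent{\bf Step 1: stability of the spectral factor.}
We show that for all $\theta,\tilde\theta\in\Theta$
\begin{equation}\label{eq:fact}
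\|\tilde k-k\|_1+\|\tilde\Omega-\Omega\|\lesssim D .
\end{equation}
Continuity bounds for general spectra are given by \citet{ESS2020}. The linear bound \eqref{eq:fact} exploits the bounded degree. Its left side is bounded, so we may assume that $D$ is small.

Let $\varphi=\log(\det\tilde\Phi/\det\Phi)$. Up to a constant, this is a sum of at most $4n$ terms $\pm2\log|1-\alpha z|$ with $|\alpha|\le1$. Each is the conjugate function of a function bounded by $\pi$, so $\|\varphi\|_{BMO}\lesssim1$ \citep[Chapter~VI]{Garnett2007}. The set $\mathcal B=\{X>1/2\}$ has measure $O(D)$, and off $\mathcal B$ we have $|\varphi|\le2sX\le s$.

The function $\psi=(|\varphi|-s)_+$ has bounded BMO norm and vanishes off $\mathcal B$. Consider the maximal dyadic arcs in which $\mathcal B$ has density above $1/4$. They cover $\mathcal B$ almost everywhere, their total measure is at most $4|\mathcal B|$, and the density of $\mathcal B$ in each is at most $1/2$. As $\psi$ vanishes on half of such an arc, its mean there is at most $2\|\psi\|_{BMO}$. Hence $\int\psi\lesssim D$, and so $|\log(\det\tilde\Omega/\det\Omega)|\le\int|\varphi|\lesssim D$.

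Let $\omega_X$ be the scalar outer function with $|\omega_X|^2=1/(1+X)$ on the circle and $\omega_X(0)=e^{-D/2}$. The function $\Sigma=\omega_X\kappa^{-1}\tilde\kappa$ belongs to the Smirnov class and is contractive on the circle, hence also in the disc. Its constant term $\Sigma_0=e^{-D/2}\Omega^{-1/2}\tilde\Omega^{1/2}$ is thus a contraction with determinant $1-O(D)$. All its singular values are then $1-O(D)$. This gives $\|\tilde\Omega-\Omega\|\lesssim D$ and $\Sigma_0=I+O(D)$.

Since $2I-\Sigma-\Sigma^*\ge0$ on the circle, for $j\ge1$
$$
\|\Sigma_j\|\le\int\tr(2I-\Sigma-\Sigma^*)\lesssim D .
$$
The same argument applies to $\omega_X$. Comparing the coefficients up to order $2n$ in $\omega_X\tilde\kappa=\kappa\Sigma$ and using \eqref{eq:first} proves \eqref{eq:fact}.

\medskip\noindent{\bf Step 2: from the Toeplitz matrix to the spectrum.}
Let $\Psi=\tilde a\,q\,\kappa^{-1}$, a polynomial of degree at most $2n$. Then $H=\Psi g\Psi^*$ is a trigonometric polynomial of degree at most $2n$, and $X=\|H\|/|\tilde aq|^2$. Put
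$$
q_m(z)=\prod_i\big(|1-\lambda_iz|+1/m\big),\qquad R=\|H\|/q_m^2 ,
$$
so that $X\lesssim R\,q_m^2/|q|^2$. We claim that
\begin{equation}\label{eq:R}
\sup R\lesssim\epsilon,\qquad\int R^2\lesssim\epsilon^2/m .
\end{equation}
For $m<48n$ this follows from \eqref{eq:tame}. Let $m\ge48n$.

Take smooth functions $\chi_1,\chi_2\ge0$. Let $\chi_1$ be supported in $(0,\frac12)$ and equal to one on $[\frac18,\frac38]$, and let $\chi_2$ be positive exactly on $(\frac16,\frac13)$. Put $\psi_l(z)=m^{-1/2}\sum_j\chi_l(j/m)z^j$. Summation by parts gives $|\psi_l(e^{it})|\lesssim\sqrt m\,(1+m|t|)^{-n-2}$ for $|t|\le\pi$. All Fourier coefficients of $\psi_1\bar\psi_2$ of order at most $2n$ in modulus equal $c_m=m^{-1}\sum_j\chi_2(j/m)\gtrsim1$.

Equip the complex row polynomials of degree at most $m$ with the inner product $\la P,\tilde P\ra=\int P\Phi\tilde P^*$. The form $\int Pg\tilde P^*$ is represented by a self-adjoint operator $Q$ with $\|Q\|_\Fr=\epsilon$. Let $\Psi^{(i)}$ be the $i$-th row of $\Psi$, and put
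$$
P_{l,i,\omega}(z)=\psi_l(ze^{-i\omega})\,\Psi^{(i)}(z)/q_m(e^{i\omega}).
$$
These polynomials have degree at most $m$. The property of $\psi_1\bar\psi_2$ yields the exact identity
$$
\la QP_{1,i,\omega},P_{2,j,\omega}\ra=c_m\,H^{(i,j)}(e^{i\omega})/q_m(e^{i\omega})^2 ,
$$
where $H^{(i,j)}$ is the $(i,j)$ entry of $H$.

With $|t-\omega|$ the distance modulo $2\pi$, we have $|q(e^{it})|\le q_m(e^{i\omega})(1+m|t-\omega|)^n$. Therefore
$$
\|(P_{l,i,\omega}\kappa)(e^{it})\|\lesssim\sqrt m\,(1+m|t-\omega|)^{-2}.
$$
It follows that $\|P_{l,i,\omega}\|\lesssim1$, which proves the first bound in \eqref{eq:R}. By Young's convolution inequality, $\int|\la P,P_{1,i,\omega}\ra|^2d\omega\lesssim\|P\|^2/m$ for every $P$. Apply this to an orthonormal eigenbasis of $Q$. The result is $\int\|QP_{1,i,\omega}\|^2d\omega\lesssim\epsilon^2/m$, which proves the second bound.

\medskip\noindent{\bf Step 3: conclusion.}
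At each $z$, at most $d$ of the factors $|1-\lambda_iz|$ are below $r_0$. So \eqref{eq:R} gives $X\lesssim R+\epsilon\max_i(m|1-\lambda_iz|)^{-2d}$, and hence
\begin{equation}\label{eq:logX}
\log(1+X)\lesssim R+\bar R,\qquad \bar R=\sum_i\log\Big(1+\frac{\epsilon}{(m|1-\lambda_iz|)^{2d}}\Big).
\end{equation}
For $0\le r\le1$ and $|t|\le\pi$ we have $|1-re^{it}|\gtrsim|t|$. A change of variable then gives $\int\bar R\lesssim\epsilon^{1/(2d)}/m$. Also $\int R\lesssim\epsilon/\sqrt m$ by \eqref{eq:R}. Now apply \eqref{eq:fact}. \qed

\section*{Proof of Theorem~\ref{thm:upper}}

Let $\theta\in\Theta$ be the true system and $E=\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I$.

\medskip\noindent{\bf Step 1: moments of $E$.}
Let $\bar x_t$ be a linear transform of the state that has identity covariance and spans the same space of random variables. It obeys $\bar x_{t+1}=\bar A\bar x_t+\bar Be_t$, where $\|\bar A\|\le1$ and the spectral radius of $\bar A$ is at most $\rho$. Hence $\|\bar A^j\|\lesssim\rho_1^j$.

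The vector $\zeta_t=(\bar x_t',e_t',\dots,e_{t+m}')'$ has identity covariance, and $\Gamma^{-1/2}Y_t=U\zeta_t$ with $UU'=I$. Thus $E=U\bar EU'$, where $\bar E=(T-m)^{-1}\sum_t\zeta_t\zeta_t'-I$. Put $R_j=\mE\zeta_{t+j}\zeta_t'$. For any matrix $M$, \eqref{eq:quad} gives
$$
\mE|\tr(M\bar E)|^2\lesssim T^{-1}\sum_{j\in\mZ}|\tr(M'R_jMR_j')| .
$$
Here $\|R_j\|\lesssim\min(1,\rho_1^{|j|-m})$, and each diagonal entry of $R_j$ is $O(\rho_1^{|j|})$. Use the first fact for general $M$. Use the second for $M$ equal to the product of a unit vector $v$ and a transposed coordinate vector, and sum over the coordinates. This gives
\begin{equation}\label{eq:E}
\mE|\tr(M\bar E)|^2\lesssim\frac mT\|M\|_\Fr^2,\qquad\mE\|\bar Ev\|^2\lesssim\frac mT .
\end{equation}
Both bounds carry over to $E$. In particular $\mE\|E\|_\Fr^2\lesssim m^2/T$, so the event $\mathcal A=\{\|E\|\le1/2\}$ has probability $1-O(m^2/T)$.

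On $\mathcal A$ put $W=(I+E)^{-1}$ and $\Xi=WEW$, and let $\Xi=0$ otherwise. On $\mathcal A$ we have $-6E^2\le\Xi-E\le0$. Let $M$ be symmetric and non-random, and write $|M|=(M^2)^{1/2}$. Then \eqref{eq:E} and $m\le\sqrt T$ imply
\begin{equation}\label{eq:Xi}
\mE|\tr(M\Xi)|\le\mE|\tr(ME)|+6\,\mE\tr(|M|E^2)\lesssim\sqrt{\frac mT}\,\|M\|_\Fr+\frac mT\tr|M|\lesssim\sqrt{\frac mT}\,\|M\|_\Fr .
\end{equation}

\medskip\noindent{\bf Step 2: uniformity over the model.}
For fixed $c_0$ let $\mathcal G$ be the set of all non-zero $g=g^*$ with real coefficients that satisfy \eqref{eq:tame}. We claim that
\begin{equation}\label{eq:unif}
\mE\sup_{g\in\mathcal G}\frac{|\tr(Q(g)\Xi)|}{\|Q(g)\|_\Fr}\lesssim\sqrt{\frac mT}.
\end{equation}

The real monic polynomial $P(z)=\prod_{|\lambda_i|>\rho_2}(z-\lambda_i^{-1})(z-\bar\lambda_i)$ has degree at most $2n$ and roots of modulus at most $1/\rho_2$. On the circle $|P|\lesssim|q|^2$. Let $P^{(j)}$ be the remainder of $z^j$ on division by $P$. The coefficients of the quotient are complete symmetric polynomials in the roots, so $|z^j-P^{(j)}|\lesssim j^{2n}\rho_2^{-j}|q|^2$ on the circle.

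For $j>2n$ and a matrix unit $\mathbf 1_{il}$, let $g^{jil}$ be the sum of $(z^j-P^{(j)})\mathbf 1_{il}$ and its adjoint. By \eqref{eq:q}, $\pm g^{jil}\lesssim j^{2n}\rho_2^{-j}\Phi$, and hence $\|Q(g^{jil})\|_\Fr\lesssim\sqrt m\,j^{2n}\rho_2^{-j}$. Every $g\in\mathcal G$ can be written as
$$
g=g^0+\sum_{j>2n}\sum_{i,l}(g_j)_{il}\,g^{jil},
$$
where $g^0$ is a trigonometric polynomial of degree at most $2n$.

By \eqref{eq:tame} and \eqref{eq:Xi}, the series contributes at most a constant times $\sqrt{m/T}\sum_jj^{2n}(\rho_1/\rho_2)^j$ to the left side of \eqref{eq:unif}. The same bounds on the coefficients give $\|Q(g^0)\|_\Fr\lesssim\|Q(g)\|_\Fr$. The matrices $Q(g^0)$ lie in a non-random space of bounded dimension. Applying \eqref{eq:Xi} to an orthonormal basis of that space proves \eqref{eq:unif}.

\medskip\noindent{\bf Step 3: conclusion.}
On $\mathcal A$, the criterion \eqref{eq:crit} at $\tilde\theta$ equals $\tr[\{W(Q(\tilde\Phi-\Phi)-E)\}^2]$. Put $\hat Q=Q(\hat\Phi-\Phi)$. Comparing the values at $\hat\theta$ and $\theta$ gives
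$$
\tfrac49\|\hat Q\|_\Fr^2\le\tr(W\hat QW\hat Q)\le2\tr(\hat Q\,\Xi).
$$
Hence, by \eqref{eq:tame} and \eqref{eq:unif},
\begin{equation}\label{eq:Qhat}
\mE\big[\|\hat Q\|_\Fr1_{\mathcal A}\big]\lesssim\sqrt{m/T}.
\end{equation}
By continuity of eigenvalues, the hypothesis of Lemma~\ref{lem:mod} holds with $d=\mu$ and a fixed $r_0$ on a neighbourhood of $\theta_\circ$. At $\theta_\circ$ it holds with $d=d_\circ$. For $x\ge1$, the inequality $\|\hat Q\|_\Fr\le x\sqrt{m/T}$ therefore implies an error of at most $c_2x\,r_d(T,m)$. Markov's inequality completes the proof. \qed

\section*{Proof of Theorem~\ref{thm:clt}}

Unmarked quantities refer to $\theta_\circ$, and $\partial_i=\partial/\partial\tau_i$. By Theorem~\ref{thm:upper} and minimality, $\hat k$ lies in the chart with probability tending to one, and $(\hat\phi-\phi_\circ,\hat\tau-\tau_\circ)=O_P(T^{-1/2})$.

\medskip\noindent{\bf Step 1: the regular directions.}
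The identity $(I-z\bA)^{-1}Bk(z)=(I-zA)^{-1}B$ shows that $(I-zA_1)^{-1}B_1k(z)$ is stable. Hence $k^{-1}\partial_ik=-(\partial_ik^{-1})k$ is analytic on the closed unit disc, and it is bounded uniformly near $\theta_\circ$. So the $h_i$ have no poles on the circle, and
\begin{equation}\label{eq:reg}
\pm\,\partial_i\tilde\Phi\lesssim\tilde\Phi\qquad\text{for all systems $\tilde\theta$ near $\theta_\circ$.}
\end{equation}
Suppose a linear combination of the $h_i$ vanishes. The corresponding derivative $\kappa^{-1}\dot\kappa$ is then analytic on the closed disc and skew-Hermitian on the circle, hence constant. This forces $\dot\Omega=0$ and $\dot k=0$. Therefore $\cI>0$.

\medskip\noindent{\bf Step 2: the coordinates $\phi$.}
Let $\theta_T\in\Theta$ be any non-random sequence with $\|Q(\Phi_T-\Phi)\|_\Fr=O(\sqrt{m/T})$. By \eqref{eq:Qhat}, it suffices to show that $\sqrt T(\phi_T-\phi_\circ)\to0$. By Lemma~\ref{lem:mod} we may pass to a subsequence along which $\sqrt T(\phi_T-\phi_\circ,\tau_T-\tau_\circ)\to(\dot\phi,\dot\tau)$. Let $\dot k$ be the corresponding derivative of $k$.

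Off the zeros of $\det k$, $\sqrt T\kappa^{-1}(\Phi_T-\Phi)\kappa^{-*}$ converges to a rational function $h=h^*$. Let $X_T,R_T,\bar R_T$ be the functions from the proof of Lemma~\ref{lem:mod} for the pair $(\theta_\circ,\theta_T)$ and $d=d_\circ$. Since $q_m\to|q|$, we have $\|h\|\lesssim\liminf\sqrt TR_T$. By \eqref{eq:R} and Fatou's lemma, $h$ is square integrable, so it has no poles on the circle. Write $h=\Sigma+\Sigma^*$ with $\Sigma$ rational and analytic on the closed disc.

Put $\check\kappa_T=\kappa(I+T^{-1/2}\Sigma)$ and $\check X_T=\|\check\kappa_T^{-1}\Phi_T\check\kappa_T^{-*}-I\|$. Then
$$
\check X_T\lesssim\|\kappa^{-1}(\Phi_T-\Phi)\kappa^{-*}-T^{-1/2}h\|+T^{-1},
$$
so $\sqrt T\check X_T\to0$ almost everywhere. By \eqref{eq:logX},
$$
\sqrt T\log(1+\check X_T)\lesssim1+\sqrt TR_T+\sqrt T\bar R_T .
$$
The right side is uniformly integrable. Indeed $\sqrt TR_T$ is bounded in $L^2$, and $\sqrt T\int\bar R_T\to0$ by the lower bound on $m$. Hence $\int\log(1+\check X_T)=o(T^{-1/2})$.

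Now apply \eqref{eq:fact} to $\check\kappa_T$ and $\kappa_T$, in a set of the form $\Theta$ with larger order and constants. It gives $\|k_T-\check\kappa_T\check\kappa_T(0)^{-1}\|_1=o(T^{-1/2})$. Consequently $P:=k^{-1}\dot k=\Omega^{1/2}(\Sigma-\Sigma_0)\Omega^{-1/2}$ is analytic on the closed disc.

The derivative of $k^{-1}$ is $-Pk^{-1}$. Up to exponentially small terms, its $j$-th coefficient is $(\sum_{l\ge0}P_lC_1A_1^{-l})A_1^{j-1}B_1$. So the derivative of the unit circle part of $k^{-1}$ can be produced by varying $C_1$ alone. The chart has an injective derivative, and therefore $\dot\phi=0$.

\medskip\noindent{\bf Step 3: a trace norm bound.}
We claim that
\begin{equation}\label{eq:trace}
\sup\|g_T\|\to0\ \text{ and }\ \|Q(g_T)\|_\Fr=O(\sqrt m)\qquad\text{imply}\qquad\tr|Q(g_T)|=o(m).
\end{equation}
We have $\det\Gamma\ge(\det\Omega)^{m+1}$ and $\|\Gamma\|\lesssim1$. So for small $\gamma$ only $O(m/\log(1/\gamma))$ eigenvalues of $\Gamma$ lie below $\gamma$. The compression of $Q(g_T)$ to the other eigenspaces has norm at most $\sup\|g_T\|/\gamma$. The remainder has rank $O(m/\log(1/\gamma))$ and Frobenius norm $O(\sqrt m)$, hence trace norm $O(m/\sqrt{\log(1/\gamma)})$. Let first $T\to\infty$ and then $\gamma\to0$. The same argument applies with orders in probability.

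\medskip\noindent{\bf Step 4: the first order conditions.}
Small changes of $\tau$ leave $A_1$ unchanged and keep $A_2$ stable. They give transfer functions that have a realisation in $\Theta$. Put $Q_i=Q(\partial_i\Phi)$ and $\hat Q_i=Q(\partial_i\hat\Phi)$, the latter evaluated at $\hat\theta$. With probability tending to one,
\begin{equation}\label{eq:foc}
\tr(\hat Q_iW\hat QW)=\tr(\hat Q_i\,\Xi).
\end{equation}

By \eqref{eq:reg} and \eqref{eq:Qhat}, $\|Q_i\|+\|\hat Q_i\|=O_P(1)$. Since $\|M\|_\Fr^2\le\|M\|\tr|M|$, \eqref{eq:trace} gives $\|\hat Q_i-Q_i\|_\Fr=o_P(\sqrt m)$. Also $\|W-I\|=o_P(1)$. The left side of \eqref{eq:foc} is therefore $\tr(Q_i\hat Q)+o_P(m/\sqrt T)$.

The function $\partial_i\hat\Phi-\partial_i\Phi$ satisfies \eqref{eq:tame}, by the argument given there with $N=4n$. So \eqref{eq:unif} allows us to replace $\hat Q_i$ by $Q_i$ on the right side of \eqref{eq:foc}, at a cost of $o_P(m/\sqrt T)$. Replacing $\Xi$ by $E$ then costs $O(\|E\|_\Fr^2)=O_P(m^2/T)=o_P(m/\sqrt T)$.

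Finally, by Step~2, \eqref{eq:trace} applies to $g_T=\sqrt T\{\hat\Phi-\Phi-\sum_l(\hat\tau_l-\tau_{\circ,l})\partial_l\Phi\}$. Altogether
\begin{equation}\label{eq:lin}
\sum_l\frac{\tr(Q_iQ_l)}m\sqrt T(\hat\tau_l-\tau_{\circ,l})=\frac{\sqrt T}m\tr(Q_iE)+o_P(1).
\end{equation}

\medskip\noindent{\bf Step 5: the limits.}
With $\zeta_t$ and $U$ from the proof of Theorem~\ref{thm:upper}, write $\zeta_0=V(e_t)_{t\in\mZ}$, where $VV'=I$. Let $\mathcal T_i=(h_{i,t-r})_{t,r\in\mZ}$. Then $Q_i=UV\mathcal T_iV'U'$. The matrix $I-U'U$ is a projector of rank at most $n$, and the lower right block of $V\mathcal T_iV'$ is $\Gamma_m[h_i]$. Therefore
$$
\big\|U'Q_iU-\operatorname{diag}(0,\Gamma_m[h_i])\big\|_\Fr=O(1).
$$
It follows that $m^{-1}\tr(Q_iQ_l)\to2\cI_{il}$. Since $\frac12\tr(Q_iQ_l)$ is the Gaussian Fisher information of $m+1$ observations, this also justifies the interpretation of $\cI$.

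By \eqref{eq:E}, replacing $U'Q_iU$ by $\operatorname{diag}(0,\Gamma_m[h_i])$ changes the right side of \eqref{eq:lin} by $O_P(m^{-1/2})$. What remains is the centred version of
$$
\frac{\sqrt T}{m(T-m)}\sum_{t,r=1}^Tn_{tr}\,e_t'h_{i,t-r}e_r ,
$$
where $n_{tr}\le m+1$ counts the windows that contain both $t$ and $r$. For $m<t\le T-m$ we have $n_{tr}=(m+1-|t-r|)_+$. By \eqref{eq:quad} and dominated convergence, the centred expression equals $2T^{-1/2}\sum_t\ell_{t,i}+o_P(1)$. This proves the expansion of $\hat\tau$.

The $\ell_t$ form a stationary ergodic square integrable martingale difference sequence, with variance $\cI$ in the Gaussian case. The martingale central limit theorem and the delta method give the remaining statements. \qed

\end{document}
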